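# Randomly weighted posterior covariance information criterion: exact unbiasedness, and single-run minimax optimality in log-concave regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior covariance information criterion (PCIC) approximates leave-one-out cross validation to first order, and its bias need not vanish in high dimensions. We show that random case weights remove this bias. With independent standard exponential weights, PCIC is exactly unbiased for the cross validation of the weighted posterior, for any data, prior and dimension, under moment conditions only. No other law of the weights has this property. For i.i.d. data and bounded losses, the criterion averaged over the weights is consistent for the generalisation error of the averaged posterior whenever the effective number of parameters is $o(n^2)$.

A version that alters only a few weights estimates the generalisation error of the ordinary posterior. We analyse it in regression with a convex Lipschitz training loss, a bounded Lipschitz evaluation function and a $\lambda$-strongly convex penalty. The covariates have second moment matrix at most the identity and squared norm at most $p$, where $1\le p\le\min(\lambda,n^2)$. The error is $O(n^{-1/2}+p^{3/4}/\lambda)$, uniformly in the dimension and the learning rate. Over this class, the rate is minimax among methods that access the prior only locally, through finitely many draws from one weighted run. Without weights the minimax rate is $n^{-1/2}+p/\lambda$, which is that of the uncorrected training error.

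## 1. Introduction

Fitting a Bayesian model is usually expensive, so one would like to assess its predictions from the simulation that fitted it. Information criteria do this by adding a penalty to the training error. They are justified by their asymptotic equivalence to leave-one-out cross validation (LOOCV), proved by Stone (1977) for regular models and by Watanabe (2010) for the widely applicable information criterion (WAIC) in singular models. Iba and Yano (2022) extended WAIC to arbitrary evaluation and score functions. Their criterion, PCIC, uses a posterior covariance as the penalty. They reported good behaviour in a high-dimensional example and left its theory open.

The difficulty is that PCIC extrapolates linearly from case weight one to case weight zero. Guarantees for such approximations are informative when each observation has little influence (Giordano et al., 2019; Wilson et al., 2020). In linear regression, the formula of Okuno and Yano (2023) shows a bias that involves the squared leverages. Corrections for dimensions proportional to the sample size have been justified for penalised estimators with Gaussian designs (Rad and Maleki, 2020; Bellec, 2023). Importance sampling avoids the extrapolation, but its variance can be infinite (Peruggia, 1997). Silva and Zanella (2024) obtain finite variance by sampling from a mixture of leave-one-out posteriors. These results leave open how accurately one run can estimate a generalisation error, and whether a covariance can attain that accuracy.

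We address both questions by randomising the case weights. There are three results.

* With exponential weights, PCIC is exactly unbiased for the LOOCV of the weighted posterior, and the mean squared difference has an exact expression. Only moment conditions are needed (Theorem 2.4).
* For i.i.d. data, bounded losses and any prior, the averaged criterion estimates the generalisation error of the averaged posterior within $3(1+D^{1/4})/\sqrt n$. Here $D$ is the effective number of parameters of WAIC (Theorem 2.6).
* In the log-concave regression class of Section 3, giving fractional weights to about $\sqrt p$ observations yields a minimax optimal single-run estimate of the generalisation error of the ordinary posterior. Neither unweighted criteria nor their combinations with sample splitting attain this rate in general (Theorems 3.1 and 3.2).

Why should a first derivative recover a finite deletion? The exponential density equals its own survival function. A derivative at an exponential point therefore averages to the whole increment from zero.

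This fact is Stein's characterisation of the exponential law (see Chatterjee et al., 2011). Our second-moment formula is an exponential analogue of Gaussian identities of Stein (1981) and Bellec and Zhang (2021). Exponential weights come from the Bayesian bootstrap (Rubin, 1981; Newton and Raftery, 1994), and integration along a weight is the idea of path sampling (Gelman and Meng, 1998). Theorem 2.6 is related to out-of-bag estimation (Breiman, 1996) and to the stability of ensembles (Soloff et al., 2024; Barber and Samworth, 2026), although here no observation is ever out of the bag.

Section 2 defines the criterion and proves the general results. Section 3 treats high-dimensional regression and optimality. Section 4 discusses case influence, other generalisation errors and limitations. The appendices contain the moment condition and the remaining proofs.

## 2. Proposed method

Let $X_1,\dots,X_n$ be observations, $n\ge2$. Let $\pi$ be a proper prior on an arbitrary parameter space, $s(x,\theta)$ a real-valued score function and $\nu(x,\theta)$ an evaluation function. Write $s_i=s(X_i,\cdot)$ and $\nu_i=\nu(X_i,\cdot)$. When the data are i.i.d., $X_{n+1}$ is a further independent observation. The norm $\|\cdot\|_{L^2}$ is the root mean square over all sources of randomness.

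### 2.1. Predictive evaluation

For $w\in[0,\infty)^n$, the weighted generalised posterior is
$$\pi_w(d\theta)\propto\exp\Big\{\sum_{i=1}^n w_is_i(\theta)\Big\}\pi(d\theta).$$
Its expectation, variance and covariance are $\mathbb E^w$, $\mathbb V^w$ and $\mathrm{Cov}^w$. The ordinary posterior has $w=\mathbf 1$. Let $w^{-i}$ be $w$ with its $i$-th coordinate set to zero, and put
$$f_i(w)=\mathbb E^w[\nu_i],\qquad C_{ij}(w)=\mathrm{Cov}^w[\nu_i,s_j].$$
The Gibbs generalisation error and the LOOCV of $\pi_w$ are
$$\mathcal G(w)=\mathbb E_{X_{n+1}}\mathbb E^w[\nu(X_{n+1},\theta)],\qquad \mathrm{CV}(w)=\frac1n\sum_{i=1}^nf_i(w^{-i}).$$

Let $U_1,\dots,U_n$ be independent standard exponential variables, independent of the data, and let $\mathbb E_U$ be the expectation over them. Fix a Lipschitz function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$, and set $W_i=\varphi(U_i)$. We propose
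$$\mathrm{PCIC}_\varphi=\frac1n\sum_{i=1}^nf_i(W)-\frac1n\sum_{i=1}^n\varphi'(U_i)\,C_{ii}(W).\tag{1}$$

We use two choices of $\varphi$.

* **Exponential weights:** $\varphi(u)=u$. Then (1) is the formula of Iba and Yano, evaluated under $\pi_W$.
* **Sparse weights:** $\varphi(u)=\min(nu/m,1)$ with $1\le m\le n$. Only the observations in $S=\{i:U_i<m/n\}$ have weight below one, and $\mathbb E|S|\le m$. The penalty is $-m^{-1}\sum_{i\in S}C_{ii}(W)$.

**Table 1.** Computation from one run.

| Step | Operation |
|---|---|
| 1 | Draw $U_1,\dots,U_n$ and set $W_i=\varphi(U_i)$. |
| 2 | Draw $\theta_1,\theta_1',\dots,\theta_N,\theta_N'$ independently from $\pi_W$. |
| 3 | Average $\nu_i(\theta_k)-\frac12\varphi'(U_i)\{\nu_i(\theta_k)-\nu_i(\theta_k')\}\{s_i(\theta_k)-s_i(\theta_k')\}$ over $i\le n$ and $k\le N$. |

**Remark 2.1 (Computation).** The weights are drawn once, before the simulation. No importance ratio or matrix inverse is needed.

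**Remark 2.2 (Connection to WAIC).** If $s=-\nu$ is the log-likelihood, the penalty for exponential weights is $n^{-1}\sum_i\mathbb V^W[s_i]$. The sum is the effective number of parameters of WAIC under $\pi_W$.

### 2.2. Infinitesimal jackknife interpretation

Under Condition C1 in Appendix A, differentiation under the integral gives the local sensitivity formula $\partial f_i/\partial w_j=C_{ij}$ (Millar and Stewart, 2007). The infinitesimal jackknife replaces $f_i(\mathbf 1^{-i})$ by $f_i(\mathbf 1)-C_{ii}(\mathbf 1)$, and incurs a Taylor remainder. At an exponential point, the remainder has mean zero.

**Lemma 2.3.** *If $g$ is locally absolutely continuous on $[0,\infty)$ and $\mathbb E|g'(U_1)|<\infty$, then $\mathbb E[g(U_1)-g'(U_1)]=g(0)$.*

*Proof.* By Fubini's theorem,
$$\mathbb E[g(U_1)]-g(0)=\int_0^\infty g'(u)\,\mathbb P(U_1>u)\,du=\mathbb E[g'(U_1)].\qquad\square$$

### 2.3. Theoretical results

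Define the $n\times n$ matrix $J$ by
$$J_{ij}=\varphi'(U_j)\{C_{ij}(W)-1_{\{j\ne i\}}C_{ij}(W^{-i})\}.$$

**Theorem 2.4.** *Fix any data satisfying Condition C1.*

*(a) For each $i$,*
$$\mathbb E_U[f_i(W)-\varphi'(U_i)C_{ii}(W)\mid U_j,\,j\ne i]=f_i(W^{-i}).$$
*In particular, $\mathbb E_U[\mathrm{PCIC}_\varphi]=\mathbb E_U[\mathrm{CV}(W)]$.*

*(b) We have*
$$\mathbb E_U[\{\mathrm{PCIC}_\varphi-\mathrm{CV}(W)\}^2]=n^{-2}\,\mathbb E_U[\operatorname{tr}(J^2)].$$

*(c) Conversely, let $W$ be any random vector in $[0,\infty)^n$. Suppose that $n^{-1}\sum_i\{f_i(W)-C_{ii}(W)\}$ and $\mathrm{CV}(W)$ have equal means for every prior and all $(\nu_i,s_i)_{i\le n}$ on a two-point parameter space. Then the $W_i$ are independent standard exponential variables.*

*Proof.* Write $\varphi(u)$ for $(\varphi(u_1),\dots,\varphi(u_n))$ and $\partial_j$ for $\partial/\partial u_j$. Put
$$g_i(u)=f_i(\varphi(u))-f_i(\varphi(u)^{-i}),\qquad \Delta_i=g_i-\partial_ig_i.$$
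At $u=U$ we have $\partial_jg_i=J_{ij}$ and $\sum_i\Delta_i=n\{\mathrm{PCIC}_\varphi-\mathrm{CV}(W)\}$. By Condition C1, every function below has polynomial growth and is locally absolutely continuous in the variable in which it is differentiated.

The function $g_i$ vanishes at $u_i=0$. Lemma 2.3 in the variable $u_i$ therefore proves (a).

For (b), suppose that $g$ vanishes at $u_i=0$. Applying Lemma 2.3 to a product $gh$ gives
$$\mathbb E_U[(g-\partial_ig)h]=\mathbb E_U[g\,\partial_ih].\tag{2}$$
Let $i\ne j$. The function $\partial_ig_j$ vanishes at $u_j=0$. Using (2) first in $u_i$ and then in $u_j$, we obtain
$$\mathbb E_U[\Delta_i\Delta_j]=\mathbb E_U[g_i(\partial_ig_j-\partial_j\partial_ig_j)]=\mathbb E_U[\partial_ig_j\,\partial_jg_i]=\mathbb E_U[J_{ji}J_{ij}].$$
On the diagonal, Lemma 2.3 applied to $g_i^2$ gives
$$\mathbb E_U[\Delta_i^2]=\mathbb E_U[g_i^2-\partial_i(g_i^2)]+\mathbb E_U[J_{ii}^2]=\mathbb E_U[J_{ii}^2].$$
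Summing over $i$ and $j$ proves (b).

For (c), fix $i$ and $t\in[0,\infty)^n$. On $\{0,1\}$ take prior odds $\varepsilon$ for $\theta=1$. Let $s_j(\theta)=-t_j\theta$ for all $j$, $\nu_i(\theta)=\theta/\varepsilon$, and $\nu_j=0$ for $j\neq i$. Then
$$f_i(w)=\frac{e^{-t^\top w}}{1+\varepsilon e^{-t^\top w}}.$$
Let $\varepsilon\to0$ in the assumed equality. By bounded convergence, $\mathcal L(t)=\mathbb E[e^{-t^\top W}]$ satisfies $(1+t_i)\mathcal L(t)=\mathcal L(t^{-i})$. Iterating over $i$ gives $\mathcal L(t)=\prod_i(1+t_i)^{-1}$. $\square$

For i.i.d. data, (a) shows that $\mathrm{PCIC}_\varphi$, when integrable, is exactly unbiased for the expected generalisation error of the weighted posterior based on $n-1$ observations. No cumulant above the second appears in (b). This is what will make the bounds of Section 3 uniform in the learning rate and free of smoothness conditions.

To pass from LOOCV to the realised generalisation error, we use a standard stability argument (cf. Kale et al., 2011). Its proof is in Appendix B.

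**Lemma 2.5.** *Let the data be i.i.d. Suppose that a permutation-invariant rule assigns to each index set $I$ a function $L_I$ with $|L_I|\le1$, depending only on $(X_i,U_i)_{i\in I}$. Write $[k]=\{1,\dots,k\}$ and*
$$\gamma_k=\mathbb E[\{L_{[k]}(X_{n+1})-L_{[k-1]}(X_{n+1})\}^2].$$
*Then*
$$\Big\|\frac1n\sum_{i=1}^nL_{[n]\setminus i}(X_i)-\mathbb E_{X_{n+1}}L_{[n]}(X_{n+1})\Big\|_{L^2}\le\Big\{\frac{1+(n-1)\gamma_{n-1}}n\Big\}^{1/2}+\gamma_n^{1/2}.$$

The averaged posterior $\mathbb E_U[\pi_W]$ is a bagged posterior (cf. Huggins and Miller, 2023). Its generalisation error is $\mathbb E_U[\mathcal G(W)]$. Define
$$D_k=\sum_{j=1}^k\mathbb E\big[\varphi'(U_j)^2\,\mathbb V^W[s_j]\big],$$
where the posterior uses $k$ observations, and let $D=\max(D_{n-1},D_n)$.

**Theorem 2.6.** *Let the data be i.i.d., let $|\nu|\le1$, and let Condition C1 hold almost surely. Let $\overline{\mathrm{PCIC}}_K$ be the average of (1) over $K$ independent draws of the weights. Then*
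$$\big\|\overline{\mathrm{PCIC}}_K-\mathbb E_U[\mathcal G(W)]\big\|_{L^2}\le\frac{3(1+D^{1/4})}{\sqrt n}+\frac{1+\sqrt{D/n}}{\sqrt K}.$$
*For $\mathbb E_U[\mathrm{PCIC}_\varphi]$, the bound holds without the last term.*

*Proof.* Assume $D<\infty$. Fix the data and a test point $x$, and put
$$F=\mathbb E^W[\nu(x,\theta)],\qquad a_j(t)=\mathbb E_U[F\mid U_j=t]-\mathbb E_U[F].$$
Then $a_j(0)$ is the effect on $\mathbb E_U[F]$ of deleting $X_j$. The variables $a_j(U_j)$ are projections of $F$ onto mutually orthogonal subspaces, so $\sum_j\mathbb E_U[a_j(U_j)^2]\le1$. The sensitivity formula and Jensen's inequality give
$$\mathbb E_U[a_j'(U_j)^2]\le\mathbb E_U[\varphi'(U_j)^2\,\mathbb V^W[s_j]].$$
Lemma 2.3 applied to $a_j^2$, followed by the Cauchy–Schwarz inequality, yields
$$\sum_ja_j(0)^2=\sum_j\mathbb E_U[a_j^2-2a_ja_j']\le1+2\Big\{\sum_j\mathbb E_U[\varphi'(U_j)^2\,\mathbb V^W[s_j]]\Big\}^{1/2}.$$

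The same argument applies to $n-1$ observations. Hence the averaged posterior has $k\gamma_k\le1+2\sqrt D$ for $k=n-1,n$. By Theorem 2.4(a), its LOOCV equals $\mathbb E_U[\mathrm{PCIC}_\varphi]$. Lemma 2.5 bounds the error of this quantity by
$$\frac{(2+2\sqrt D)^{1/2}+(1+2\sqrt D)^{1/2}}{\sqrt n}\le\frac{3(1+D^{1/4})}{\sqrt n}.$$
Finally, $C_{ii}(W)^2\le\mathbb V^W[s_i]$ implies $\|\mathrm{PCIC}_\varphi\|_{L^2}\le1+\sqrt{D/n}$. This bounds the error from using only $K$ runs. $\square$

Thus the fully averaged criterion is consistent whenever $D=o(n^2)$. The model may be singular, misspecified, multimodal or infinite-dimensional.

## 3. Applications

We now use a single run, and include the ordinary posterior as a target.

### 3.1. Application to high-dimensional regression

Let $\mathcal M(p,\lambda)$ be the following class of problems. The observations $X_i=(z_i,y_i)$ are i.i.d., and $z_i$ and $\theta$ lie in a Euclidean space of any dimension.

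* The covariates satisfy $\|z\|^2\le p$ and $\mathbb E[zz^\top]\preceq I$.
* The score is $s(x,\theta)=-\beta\,\ell(y,z^\top\theta)$. The loss $\ell(y,\cdot)$ is convex and 1-Lipschitz, and the learning rate $\beta>0$ is arbitrary.
* The evaluation function is $\nu(x,\theta)=v(y,z^\top\theta)$, where $v(y,\cdot)$ is 1-Lipschitz and $|v|\le1$.
* The prior density is proportional to $e^{-\beta R(\theta)}$, where $R(\theta)-\lambda\|\theta\|^2/2$ is convex.

The class contains logistic, quantile and hinge losses, with a ridge penalty plus any convex penalty or constraint. For isotropic covariates with bounded entries, $p$ is of the order of the dimension. Let $Z$ be the matrix with rows $z_i^\top$.

**Theorem 3.1.** *Consider a problem in $\mathcal M(p,\lambda)$.*

*(a) With exponential weights, for every realisation of the data,*
$$\mathbb E_U[\{\mathrm{PCIC}_\varphi-\mathrm{CV}(W)\}^2]\le\frac{4p\,\|Z\|_{\mathrm{op}}^2}{n\lambda^2}.$$
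*Moreover, $\|\mathrm{CV}(W)-\mathcal G(W)\|_{L^2}\le n^{-1/2}+3\sqrt p/\lambda$.*

*(b) Let $1\le p\le n^2$. With sparse weights and $m=\sqrt p$,*
$$\|\mathrm{PCIC}_\varphi-\mathcal G(\mathbf 1)\|_{L^2}\le n^{-1/2}+8p^{3/4}/\lambda.$$
*The output of Table 1 with $N=n$ has error at most $2n^{-1/2}+12p^{3/4}/\lambda$.*

*Proof.* Each $\pi_w$ is $\beta\lambda$-strongly log-concave. The inequality of Brascamp and Lieb (1976) gives, for locally Lipschitz $F$,
$$\mathbb V^w[F]\le(\beta\lambda)^{-1}\,\mathbb E^w\|\nabla F\|^2.\tag{3}$$

*Step 1. Covariance bounds.* For an index set $I$, let $Z_I$ consist of the corresponding rows of $Z$. The function $\sum_{j\in I}b_js_j$ is $\beta\|Z_I\|_{\mathrm{op}}\|b\|$-Lipschitz. By (3), the Cauchy–Schwarz inequality and maximisation over $b$, every $L$-Lipschitz $F$ satisfies
$$\sum_{j\in I}\mathrm{Cov}^w[F,s_j]^2\le L^2\|Z_I\|_{\mathrm{op}}^2/\lambda^2.\tag{4}$$
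Since $\mathbb E[zz^\top]\preceq I$, the function $\theta\mapsto\mathbb E[b(X_{n+1})\nu(X_{n+1},\theta)]$ is $\|b(X_{n+1})\|_{L^2}$-Lipschitz. The same argument gives
$$\mathbb E_{X_{n+1}}\big[\mathrm{Cov}^w[\nu(X_{n+1},\theta),s_j]^2\big]\le p/\lambda^2.\tag{5}$$

*Step 2. From LOOCV to the generalisation error.* Integrate the sensitivity formula over $w_k\in[0,W_k]$. By (5) and Minkowski's inequality, the weighted posterior has $\gamma_k\le\mathbb E[W_1^2]\,p/\lambda^2$. Lemma 2.5 gives
$$\|\mathrm{CV}(W)-\mathcal G(W)\|_{L^2}\le n^{-1/2}+2(\mathbb E[W_1^2]\,p)^{1/2}/\lambda.\tag{6}$$

*Step 3. Exponential weights.* Each $\nu_i$ is $\sqrt p$-Lipschitz. By (4) at $W$ and at $W^{-i}$, each row of $J$ has squared norm at most $4p\|Z\|_{\mathrm{op}}^2/\lambda^2$. Since $\operatorname{tr}(J^2)\le\sum_{i,j}J_{ij}^2$, Theorem 2.4(b) proves the first claim of (a). The second follows from (6) with $\mathbb E[W_1^2]=2$.

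*Step 4. Sparse weights.* Put $\Gamma=\|Z_S\|_{\mathrm{op}}^2$. Splitting the Gram matrix into its diagonal and off-diagonal parts gives
$$\Gamma\le p+\Big\{\sum_{i,j\in S,\ i\ne j}(z_i^\top z_j)^2\Big\}^{1/2}.$$
The set $S$ is independent of the data, and $\mathbb E(z_i^\top z_j)^2\le p$ for $i\ne j$. Thus $\mathbb E[\Gamma\mid S]\le p+|S|\sqrt p$. As $\mathbb E|S|\le m$ and $\mathbb E|S|^2\le2m^2$,
$$\mathbb E[|S|\,\Gamma]\le3p^{3/2}.\tag{7}$$

The product $J_{ij}J_{ji}$ vanishes unless $i,j\in S$. Theorem 2.4(b), (4) and (7) therefore give
$$\|\mathrm{PCIC}_\varphi-\mathrm{CV}(W)\|_{L^2}^2\le\frac1{n^2}\cdot\frac{n^2}{m^2}\cdot\frac{4p\,\mathbb E[|S|\,\Gamma]}{\lambda^2}\le\frac{12p^{3/2}}{\lambda^2}.$$

The function $\theta\mapsto\mathbb E[\nu(X_{n+1},\theta)]$ is 1-Lipschitz. The vector $\mathbf 1-W$ is supported on $S$ and has squared norm at most $|S|$. Applying (4) along the segment from $W$ to $\mathbf 1$ gives
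$$|\mathcal G(W)-\mathcal G(\mathbf 1)|^2\le|S|\,\Gamma/\lambda^2.$$
Combine the last two displays with (7) and (6), where now $W_1\le1$. The total error is at most $n^{-1/2}+(\sqrt{12}+\sqrt3+2)p^{3/4}/\lambda$.

*Step 5. Monte Carlo error.* Inequality (3) also holds for $\pi_W\otimes\pi_W$. Applied to $F$ and $F^2$, it shows that a centred $L$-Lipschitz $F$ has fourth moment at most $5L^4/(\beta\lambda)^2$. Hence
$$\tfrac12\{\nu_i(\theta)-\nu_i(\theta')\}\{s_i(\theta)-s_i(\theta')\}$$
has second moment at most $5p^2/\lambda^2$. The contribution of one pair in Table 1 has conditional mean $\mathrm{PCIC}_\varphi$ and conditional root mean square at most $1+\sqrt5\,p|S|/(m\lambda)$. With $n$ pairs, the added error is at most $n^{-1/2}(1+\sqrt{10}\,p/\lambda)$. The inequality $n^{-1/2}\le p^{-1/4}$ completes the proof. $\square$

If $p$, $\lambda$ and $\|Z\|_{\mathrm{op}}^2$ are all of order $n$, part (a) says that one run reproduces its exact LOOCV within $O(n^{-1/2})$. This needs neither a Gaussian design nor a smooth penalty.

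### 3.2. Optimality among single-run methods

Fix an integer $M$. A *single-run method* knows the data, $p$, $\lambda$, $\beta$, $\ell$ and $v$. It chooses weights $w\in[0,\infty)^n$, possibly at random and depending on the data. It then receives

* the mode of $\pi_w$ and $M$ independent draws from $\pi_w$, and
* the value and all existing derivatives of $R$ at these points.

It has no other access to $R$, and returns an estimate $\widehat{\mathcal G}$. This covers WAIC, PCIC, higher-order cumulant corrections and importance sampling, all computed from the draws. It also covers Newton-step approximations at the mode. Weights in $\{0,1\}$ allow any of these to be combined with sample splitting.

For a set $\mathcal W$ of permitted weights, define
$$\mathcal R(\mathcal W)=\inf_{\text{methods with }w\in\mathcal W^n}\ \sup_{\mathcal M(p,\lambda)}\|\widehat{\mathcal G}-\mathcal G(\mathbf 1)\|_{L^2}.$$

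**Theorem 3.2.** *Let $1\le p\le\min(\lambda,n^2)$ and $2n\le M<\infty$. With absolute implied constants,*
$$\begin{aligned}
\text{(a)}&\quad\mathcal R([0,\infty))\asymp n^{-1/2}+p^{3/4}/\lambda,\\
\text{(b)}&\quad\mathcal R(\{1\})\asymp n^{-1/2}+p/\lambda,\\
\text{(c)}&\quad\mathcal R(\{0,1\})\gtrsim n^{-1/2}+\min\{p/\lambda,\ p^{1/4}/\sqrt\lambda\}.
\end{aligned}$$

*Proof.* The upper bound in (a) is Theorem 3.1(b). For (b), inequality (4) gives $|C_{ii}|\le p/\lambda$. The training error therefore differs from $\mathrm{CV}(\mathbf 1)$ by at most $p/\lambda$. The proof of (6) applies to unit weights, and the Monte Carlo error is at most $M^{-1/2}$. This proves the upper bound. The lower bounds are proved in Appendix C. $\square$

Take $\lambda=n$. At $p=n$, no unweighted method is uniformly consistent, whereas the proposed criterion has error $O(n^{-1/4})$. At $p=n^{2/3}$, the proposed criterion has error $O(n^{-1/2})$, the rate of an independent test set of size $n$. Every method with weights in $\{0,1\}$ then has worst-case error of order at least $n^{-1/3}$.

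## 4. Discussions

### 4.1. Exact case-influence measures

Iba and Yano (2022) also proposed the posterior covariance as a measure of influence. With exponential weights, Theorem 2.4(a) applied to a function $h(\theta)$ gives
$$\delta_j:=\mathbb E_U\big[\mathbb E^W[h]-\mathbb E^{W^{-j}}[h]\big]=\mathbb E_U\big[\mathrm{Cov}^W[h,s_j]\big].$$
The averaged covariance is thus the exact effect of deleting $X_j$ from the averaged posterior.

In $\mathcal M(p,\lambda)$ with 1-Lipschitz $h$, inequality (4) shows that the covariances from $K$ runs estimate the whole vector $\delta$ with root mean squared Euclidean error at most $\|Z\|_{\mathrm{op}}/(\lambda\sqrt K)$. The largest possible value of $\|\delta\|$ is $\|Z\|_{\mathrm{op}}/\lambda$, attained with a Gaussian prior and linear $\ell$ and $h$. On this scale, the number of runs needed for all $n$ deletions does not grow with $n$.

### 4.2. Other definitions of generalisation errors

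The proofs of Theorem 2.4(a) and (b) use only the smoothness and growth of $f_i$. Let
$$f_i(w)=\Phi\big(X_i,\mathbb E^w[h(X_i,\theta)]\big),$$
where the finitely many components of $h$ satisfy Condition C1 in place of $\nu$. Assume that $\Phi(x,\cdot)$ has bounded continuous first and second derivatives. Both identities then hold with
$$C_{ij}=\nabla\Phi^\top\mathrm{Cov}^w[h(X_i,\theta),s_j].$$
Taking $h=\theta$ gives the plug-in error. Taking $h$ to be the model probabilities of finitely many outcomes gives smooth scoring rules of the predictive distribution, an extension raised by Iba and Yano (2022).

### 4.3. Limitations

The exact identities concern the weighted posterior. Exponential weights change the fit appreciably, so sparse weights should be used when the ordinary posterior is the target.

The lower bounds are worst-case statements about one run. They use specially constructed log-concave priors, a large ambient dimension, and learning rates that grow with $M$. They do not exclude good performance of importance sampling at a fixed learning rate, of Newton corrections in smoother classes, or of methods using two or more runs. We have assumed independent posterior draws and report no numerical experiments.

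## 5. Conclusion

Under moment conditions, exponential case weights turn the asymptotic equivalence between PCIC and LOOCV into an exact equality of means. In strongly log-concave regression, giving fractional weights to about $\sqrt p$ observations is enough to estimate the generalisation error of the ordinary posterior at the best single-run rate. In that class, the posterior covariance suffices as a correction, and higher cumulants cannot improve the rate.

## Appendix A. Condition for the theorems

**(C1)** For all $i,j$ and all $t>0$,
$$\int(1+|\nu_i|^3+|s_j|^3)\exp\Big\{t\sum_k\max(s_k,0)\Big\}\,d\pi<\infty.$$
In addition, $\mathbb E^w[|\nu_i|^3+|s_j|^3]$ is bounded by a polynomial in $w$ on $\varphi([0,\infty))^n$.

By dominated convergence, the first requirement makes $f_i$ twice continuously differentiable on $[0,\infty)^n$. Its first and second derivatives are posterior covariances and third joint cumulants. The second requirement gives them polynomial growth. It follows from the first when $\varphi$ is bounded.

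Condition C1 holds for every prior if the $s_i$ and $\nu_i$ are bounded. It also holds in $\mathcal M(p,\lambda)$. There the prior has Gaussian tails and the scores grow at most linearly. By (3), the centred fourth moment of $s_j$ is bounded uniformly in $w$, and $\mathbb E^w[s_j]$ is Lipschitz in $w$.

## Appendix B. Proof of Lemma 2.5

Write $PL=\mathbb E_{X_{n+1}}L(X_{n+1})$. For $i\ne j$, put
$$\xi_i=L_{[n]\setminus i}(X_i)-PL_{[n]\setminus i},\qquad \xi_i^j=L_{[n]\setminus\{i,j\}}(X_i)-PL_{[n]\setminus\{i,j\}}.$$
Both have mean zero when integrated over $X_i$, and $\xi_j^i$ does not depend on $X_i$. Hence
$$\mathbb E[\xi_i\xi_j^i]=\mathbb E[\xi_i^j\xi_j^i]=\mathbb E[\xi_i^j\xi_j]=0.$$
By the Cauchy–Schwarz inequality and symmetry,
$$\mathbb E[\xi_i\xi_j]=\mathbb E[(\xi_i-\xi_i^j)(\xi_j-\xi_j^i)]\le\mathbb E[(\xi_i-\xi_i^j)^2]\le\gamma_{n-1}.$$
Since $\mathbb E\xi_i^2\le1$, the mean square of $n^{-1}\sum_i\xi_i$ is at most $\{1+(n-1)\gamma_{n-1}\}/n$. Jensen's inequality gives $\|PL_{[n]\setminus i}-PL_{[n]}\|_{L^2}\le\gamma_n^{1/2}$. The triangle inequality completes the proof. $\square$

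## Appendix C. Lower bounds in Theorem 3.2

For the term $n^{-1/2}$, take $z=0$ and $v(y,t)=y$ with binary $y$. The task is then to estimate a Bernoulli mean, whose minimax error is of this order.

For the other terms, we hide two signs in the problem. The first cannot be seen if many weights are small. The second cannot be learned unless many weights are small. Below, $C$ denotes absolute constants. The parameters $m\in[1,\lambda]$ and $\varepsilon\in(0,1]$ are chosen in Step 5.

*Step 1. The data and the prior.* Let $q=p/2$, and let $d\ge p$ be a large integer. Use the basis $e_0,\dots,e_d$ of $\mathbb R^{d+1}$. Each cell $j\in\{1,\dots,d\}$ has a label $Y_j\in\{0,1\}$. An observation picks a cell $j$ uniformly and equals
$$z=\tfrac12e_0+\sqrt q\,e_j,\qquad y=Y_j.$$
Then $\|z\|^2\le p$ and $\mathbb E(z^\top\theta)^2\le\theta_0^2/2+(p/d)\sum_{j\ge1}\theta_j^2\le\|\theta\|^2$. Take $\ell(y,t)=-t$ and $v(y,t)=y\max\{-1,\min(t,1)\}$.

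Fix a smooth function $\chi$ supported in $[-1/4,1/4]$, with $\chi(t)=t$ for $|t|\le1/8$. Fix a smooth nondecreasing function $\kappa$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. For $a\in\mathbb R^{d+1}$, define
$$Q_1(a)=n-\sum_{j\ge1}\kappa(a_j),\qquad Q_2(a)=\sum_{j\ge1}\kappa'(a_j)^2,$$
$$\Psi(a)=\{1-\kappa(Q_1/m)\}\{1-\kappa(Q_2/m)\}.$$
On the support of $\Psi$ we have $Q_2\le m$. There, $\|\nabla Q_1\|^2=Q_2\le m$ and $\|\nabla Q_2\|^2\le CQ_2\le Cm$. The Hessians of $Q_1$ and $Q_2$ are diagonal with bounded entries. Consequently,
$$\|\nabla\Psi\|\le C/\sqrt m,\qquad\|\nabla^2\Psi\|_{\mathrm{op}}\le C/m.\tag{8}$$

Put $a_0^*=n/(2\sqrt q)$. For $\tau\in\{-1,1\}$, $\sigma_j\in[-1,1]$ and $t_j\in[-1/4,1/4]$, let
$$H(a)=\frac14\|a-a_0^*e_0\|^2+\sum_{j\ge1}\Big\{\frac\lambda q\,t_ja_j+c\,\sigma_j\chi(a_j)\Big\}+c\,\tau\,m\,\chi\Big(\frac{a_0-a_0^*}{\sqrt m}\Big)\Psi(a).$$
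By (8), an absolute constant $c\in(0,1/4]$ ensures $I/4\preceq\nabla^2H\preceq3I/4$. Let $R$ be the convex conjugate of $b\mapsto(q/\lambda)H(b/\sqrt q)$. Then $R$ is smooth and $(4\lambda/3)I\preceq\nabla^2R\preceq4\lambda I$. The problem therefore belongs to $\mathcal M(p,\lambda)$.

Define $a(w)=q^{-1/2}\sum_iw_iz_i$. The density of $\pi_w$ is proportional to $\exp[\beta\{\sqrt q\,a(w)^\top\theta-R(\theta)\}]$, and its mode is
$$\widehat\theta_w=(\sqrt q/\lambda)\,\nabla H(a(w)).$$
Integration by parts and strong convexity give
$$\mathbb E^w\|\theta-\widehat\theta_w\|^2\le\frac{d+1}{\beta\lambda}.\tag{9}$$

*Step 2. A random problem.* Let $\tau$ and $\zeta$ be uniform signs, and let the $Y_j$ be fair bits. Let the $t_j$ have a fixed even density on $[-1/4,1/4]$ whose square root is smooth on $\mathbb R$. All these variables are independent. We use one of two constructions of $\sigma_j$:

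* (I) $\sigma_j=(2Y_j-1)\xi_j$, where, given the preceding variables, the $\xi_j$ are independent signs with mean $\zeta\varepsilon$;
* (II) $\sigma_j=(2Y_j-1)\zeta\varepsilon$.

In both, $\mathbb E[Y_j\sigma_j\mid\zeta]=\zeta\varepsilon/2$. In what follows, $o(1)$ and $o_P(1)$ denote terms made arbitrarily small by choosing $d$ large and then $\beta$ large. This is uniform over methods. The observed cells are distinct with probability at least $1-n^2/d$, and we work on that event.

*Step 3. The target.* At $w=\mathbf 1$ we have $a_0=a_0^*$ and $Q_1=Q_2=0$, so $\Psi=1$ nearby. At an unobserved cell $j$, the prediction is
$$z^\top\widehat\theta_{\mathbf 1}=t_j+\tau A+\sigma_jB,\qquad A=\frac{c\sqrt{qm}}{2\lambda},\quad B=\frac{cq}\lambda.$$
Since $p,m\le\lambda$, this lies in $[-1/2,1/2]$. The observed cells have total probability $n/d$. By (9) and the law of large numbers over the cells,
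$$\mathcal G(\mathbf 1)=\tfrac12(\tau A+\zeta\varepsilon B)+o_P(1).\tag{10}$$

*Step 4. What the run reveals.* Condition on the data and the chosen weights. These are independent of $\tau$, $\zeta$, the $t_j$, the $\xi_j$ and the unobserved labels. Let $T$ be the set of observed cells whose weight is at most $1/2$. We give the method the following information $\mathcal O$.

* In construction (I), it receives all $t_j$, and $\sigma_j$ for every cell that is unobserved or in $T$.
* In construction (II), used only for weights in $\{0,1\}$, it receives $t_j+\sigma_jB$ for every cell that is unobserved or in $T$. It receives $t_j$ for the other cells.
* In both constructions, it also receives $\tau$ if $|T|<m$.

This information determines $H$ on a ball about $a(w)$ whose radius is positive and independent of $w$ and $\beta$. There are three points to check.

* If an observed cell $j$ is outside $T$, then $a_j>1/2$, so $\chi$ vanishes near $a_j$.
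* If $a_j=0$, the $j$-th term in braces equals $(\lambda/q)(t_j+\sigma_jB)a_j$ nearby.
* If $|T|\ge m$, then $Q_1(a(w))\ge m$. Since $Q_1$ is $C\sqrt d$-Lipschitz, $\Psi$ vanishes nearby and $\tau$ is not needed.

Since $\nabla R$ is $4\lambda$-Lipschitz, conjugacy shows that $\mathcal O$ determines $\widehat\theta_w$ and also $R$ on a ball of fixed radius about it. By (9), all $M$ draws lie in this ball with probability $1-o(1)$. Given this event, their law is determined by $\mathcal O$. Hence $\widehat{\mathcal G}$ agrees, with probability $1-o(1)$, with a randomised function of $\mathcal O$, the data and the weights.

*Step 5. Testing the signs.* We first bound the error of such a function in estimating $(\tau A+\zeta\varepsilon B)/2$.

Suppose that $|T|\ge m$. Then $\tau$ is independent of $(\mathcal O,\zeta)$. The error is at least $A/2$ with probability at least $1/2$.

Suppose that $|T|<m$, and condition on $\tau$. The values revealed at unobserved cells have the same law under both signs of $\zeta$, because their labels are unobserved fair bits. Only the cells in $T$ carry information about $\zeta$. If their joint laws under $\zeta=\pm1$ are within total variation distance $1/2$, every test of $\zeta$ errs with probability at least $1/4$. The error is then at least $\varepsilon B/2$ with probability at least $1/4$.

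We now choose the parameters so that this total variation condition holds.

* **Part (a).** Use (I) with $m=\sqrt p$ and $\varepsilon=1/(4\sqrt m)$. Each cell in $T$ reveals one $\xi_j$, whose Kullback–Leibler divergence is $\varepsilon\log\{(1+\varepsilon)/(1-\varepsilon)\}\le3\varepsilon^2$. By Pinsker's inequality, the total variation distance is at most $(3/32)^{1/2}<1/2$. Both $A$ and $\varepsilon B$ are of order $p^{3/4}/\lambda$.
* **Part (b).** Use (II) with $m=\varepsilon=1$. The set $T$ is empty, so only the second case occurs and the distance is zero. Here $\varepsilon B$ is of order $p/\lambda$.
* **Part (c).** Use (II) with $m=\lambda/\sqrt p$ and $\varepsilon B=\min(B,c_1/\sqrt m)$. Each cell in $T$ reveals $t_j$ shifted by $\pm\varepsilon B$. The squared Hellinger distance between the two shifts is at most $C(\varepsilon B)^2$. For the product laws it is at most $Cc_1^2$, so a small absolute constant $c_1$ suffices. Here $\min(A,\varepsilon B)$ is of order $\min\{p/\lambda,\,p^{1/4}/\sqrt\lambda\}$.

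By (10) and Step 4, for large $d$ and $\beta$, every method has error at least a constant multiple of the stated rate with probability at least $1/5$. This probability includes the randomness of the problem, so the same bound holds for some fixed member of $\mathcal M(p,\lambda)$. Together with the bound of order $n^{-1/2}$, this proves the three lower bounds. $\square$
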